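\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs}
\usepackage{algorithm,algorithmic,float}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\bbE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Anneal}{\mathsf{Anneal}}
\newcommand{\Prepare}{\mathsf{Prepare}}
\newcommand{\Center}{\mathsf{Center}}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\Ratio}{\mathsf{Ratio}}

\title{Quantum Simulated Annealing by Bisection:\\ A Short Proof for Bayesian Inference and Partition Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harrow and Wei showed that quantum simulated annealing can have a square-root dependence on the spectral gap while also using a cooling schedule of square-root length. They obtained algorithms for preparing Bayesian posteriors as quantum states and for estimating partition functions. Their proof shows that a short schedule exists, finds it by binary search with nondestructive amplitude estimation, and then applies earlier algorithms for annealing and for mean estimation.

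We prove both of their results without these steps. Our algorithms try to cross a temperature interval at once, and halve it if the attempt fails. A telescoping sum bounds the number of failures. For state preparation an attempt takes at most two measurements on average. For partition functions it takes a sample median and two averages of $[0,1]$-valued functions. The only quantum algorithms we cite are the reflection about the stationary state of a quantum walk and ordinary amplitude estimation. The resulting bounds have fewer logarithmic factors than the original ones.
\end{abstract}

\section{Introduction}

A reversible Markov chain with spectral gap $\delta$ and stationary distribution $\Pi$ has a quantum walk that reflects about the \emph{qsample} $\ket{\Pi}=\sum_x\sqrt{\Pi(x)}\ket{x}$ in roughly $1/\sqrt{\delta}$ steps~\cite{szegedy,mnrs}. Reflecting about a state is much easier than preparing it. Quantum simulated annealing (QSA)~\cite{sbbk,wa} prepares a Gibbs qsample by passing through a sequence of temperatures, called a cooling schedule, along which neighboring qsamples overlap well. The cost grows with the length of the schedule.

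\v{S}tefankovi\v{c}, Vempala and Vigoda (SVV)~\cite{svv} discovered that a schedule adapted to the instance can be quadratically shorter than one fixed in advance. Harrow and Wei (HW)~\cite{hw} showed how a quantum algorithm can find such a schedule, and deduced the following theorem.

\begin{theorem}[Informal statement; HW~\cite{hw} Theorem 1]\label{thm:main}
Suppose that each distribution $\Pi_\beta$ below is the stationary distribution of a given Markov chain with gap at least $\delta$.
\begin{enumerate}
\item \emph{Bayesian inference.} Let $\Pi_0$ be a prior, let $L\geq0$ be the negative log-likelihood, and let $\Pi_\beta\propto\Pi_0e^{-\beta L}$. The posterior qsample $\ket{\Pi_1}$ can be prepared with $\tilde O(\sqrt{\bbE_{\Pi_0}[L]/\delta})$ quantum walk steps.
\item \emph{Estimating partition functions.} Let $Z(\beta)=\sum_{x\in\Omega}e^{-\beta H(x)}$ be the partition function of a counting problem, and let $\Pi_\beta\propto e^{-\beta H}$. With high probability, $Z(\infty)$ can be estimated to relative error $\eps$ with $\tilde O(\log|\Omega|/(\eps\sqrt\delta))$ quantum walk steps.
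\end{enumerate}
\end{theorem}

We give a short proof. The formal statements are Theorems~\ref{thm:bayes} and~\ref{thm:count}, which correspond to Theorems 10 and 14 in the arXiv version of~\cite{hw}. Table~\ref{tab:summary} shows what replaces each part of the original argument.

\begin{table}[h]
\centering\small
\begin{tabular}{p{0.2\textwidth} p{0.37\textwidth} p{0.33\textwidth}}
\toprule
\textbf{Task} & \textbf{HW} & \textbf{This paper}\\
\midrule
Counting the steps & Greedy schedule of SVV, refined to control variances & A telescoping sum (Lemma~\ref{lem:sum})\\
Choosing a step & Binary search with nondestructive amplitude estimation & Halve after a failure\\
Moving the state & Fixed-point search, through~\cite{wa} & Two measurements on average (Lemma~\ref{lem:anneal})\\
Estimating a ratio & Mean estimation under a relative variance bound~\cite{montanaro} & Two $[0,1]$-valued averages (equation~\eqref{eq:bennett})\\
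\bottomrule
\end{tabular}
\caption{\label{tab:summary}Ingredients of the two proofs.}
\end{table}

After reviewing related work and fixing the model, we prove two elementary inequalities in Section~\ref{sec:bisect}. Section~\ref{sec:alg} gives the two algorithms and their analysis. Section~\ref{sec:discuss} compares the explicit bounds with those of HW.

\subsection{Related Work}

Recursive halving, alternating measurements and the ratio identity that we use are all known. Our contribution is to combine them so that the single estimate in Lemma~\ref{lem:sum} proves both parts of Theorem~\ref{thm:main}.

\begin{itemize}
\item \textbf{Later proofs.} The simplest earlier proof of part 2 that we know is due to Arunachalam, Havlicek, Nannicini, Temme and Wocjan~\cite{ahntw}. They avoid refining the schedule by using Huber's paired-product estimator~\cite{huber}. They retain the greedy length bound, the binary search with nondestructive overlap estimation, and mean estimation under a variance bound. Cornelissen and Hamoudi~\cite{ch} take the schedule from~\cite{hw,ahntw} and add nearly unbiased estimators, which improves $\log|\Omega|$ to $\log^{3/4}|\Omega|$. We do not recover that improvement.

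\item \textbf{Recursive halving.} Boixo, Knill and Somma~\cite{bks} traverse a general path of eigenstates with unknown overlaps by recursive subdivision. This is the closest precursor of Algorithm~\ref{alg:anneal}. Their tools include overlap detection by phase estimation, and their cost is expressed through the length and speed of the path. Combined with a bound on the length of the Gibbs path, their analysis offers another route to part 1. Lemma~\ref{lem:anneal} is a direct argument that needs no overlap detection.

\item \textbf{Alternating measurements.} This technique is due to Marriott and Watrous~\cite{mw}. It is used to move between Gibbs qsamples in~\cite{lhpst,ahntw}, where one alternates in order to reach the target. We stop as soon as we reach \emph{either} state, which makes the expected cost constant for every overlap. The same cancellation appears in the nondestructive coin flip of~\cite[Proposition 2.3]{ch}.

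\item \textbf{Acceptance ratios.} Equation~\eqref{eq:bennett} is Bennett's identity~\cite{bennett} with the Metropolis acceptance function. SVV also compare two temperatures through energies that are likely at both. Centering a random variable at a sample or a median is a standard step in quantum mean estimation~\cite{montanaro,ch}.

\item \textbf{Other access models.} Wang, Stilck Fran\c{c}a and Slezak~\cite{wfs} treat quantum Hamiltonians, given a preparation circuit at each temperature. They also reduce to probabilities that are bounded below, and they bound the schedule length by $O(1+\sqrt{\beta\|H\|})$, which is comparable to the first bound in Lemma~\ref{lem:sum}. Guo, Liu, Yang, Yin and Zhang~\cite{glyyz} give a short analysis of classical annealing with a sampling oracle. Their schedule is nonadaptive and does not have square-root length.
\end{itemize}

\subsection{Technical Overview}

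\subsubsection{A Common Setting for Inference and Counting}\label{sec:setting}

Let $\Omega$ be a finite set with weights $\mu(x)>0$ and energies $H(x)\geq0$. Define
\[
Z(\beta)=\sum_{x\in\Omega}\mu(x)e^{-\beta H(x)},\qquad
\Pi_\beta(x)=\frac{\mu(x)e^{-\beta H(x)}}{Z(\beta)},\qquad
E(\beta)=\bbE_{\Pi_\beta}[H].
\]
We anneal over an interval $[0,\gamma]$. For Bayesian inference, $\mu$ is the prior, $H=L$ and $\gamma=1$. For counting, $\mu=1$, so that $Z(0)=|\Omega|$ and $Z(\infty)=|H^{-1}(0)|$.

The model is that of HW. We can prepare $\ket{\Pi_0}$, evaluate $H$ coherently, and perform exact rotations. For any classically chosen $\beta\in[0,\gamma]$ we can apply the controlled quantum walk, and its inverse, of a reversible ergodic chain with stationary distribution $\Pi_\beta$ and gap at least $\delta$. The cost of an algorithm is its worst-case number of walk steps. The algorithm is given $\gamma$, $\delta$ and bounds
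\[
A\geq\max\{2,\gamma E(0)\},\qquad F\geq\max\{1,\log(Z(0)/Z(\gamma))\}.
\]
The choice $F=A$ is always valid, by~\eqref{eq:integral} below. The role of the schedule length is played by
\begin{equation}\label{eq:ell}
\ell=\left\lceil\min\left\{4\sqrt A,\ \ 3\sqrt F\,\lceil\log_2A\rceil+2\right\}\right\rceil.
\end{equation}
Error parameters and failure probabilities always lie in $(0,1/2]$.

\subsubsection{Annealing by Bisection}

Give each interval of inverse temperatures the \emph{weight}
\[
w(a,b)=(b-a)\bigl(E(a)-E(b)\bigr).
\]
An interval of small weight is easy to cross, since the qsamples at its ends are close. If we cut $[0,\gamma]$ into $2^k$ equal pieces, their weights add up to at most $A/2^k$. So at most about $\min\{2^k,A/2^k\}$ of them are hard to cross, and these numbers sum to $O(\sqrt A)$. The algorithms never compute a weight or an overlap. They discover the hard intervals by failing on them.

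\section{Bounding the Number of Bisections}\label{sec:bisect}

Differentiation gives $(\log Z)'=-E$ and $E'=-\operatorname{Var}_{\Pi_\beta}(H)$. Thus $E$ is nonnegative and nonincreasing, and
\begin{equation}\label{eq:integral}
\log\frac{Z(a)}{Z(b)}=\int_a^bE(t)\,dt.
\end{equation}

\begin{lemma}\label{lem:overlap}
For $a\leq b$ we have $1-|\langle\Pi_a|\Pi_b\rangle|^2\leq w(a,b)$.
\end{lemma}
\begin{proof}
Let $m=(a+b)/2$ and $p=|\langle\Pi_a|\Pi_b\rangle|^2=Z(m)^2/(Z(a)Z(b))$. Then
\[
1-p\leq-\log p=\int_a^mE(t)\,dt-\int_m^bE(t)\,dt\leq\frac{b-a}{2}\bigl(E(a)-E(b)\bigr).\qedhere
\]
\end{proof}

The \emph{dyadic intervals} of $[0,\beta]$ are the intervals $[i2^{-k}\beta,(i+1)2^{-k}\beta]$ with integers $k\geq0$ and $0\leq i<2^k$.

\begin{lemma}\label{lem:sum}
For $\beta\in[0,\gamma]$, the sum of $\min\{1,w(a,b)\}$ over all dyadic intervals $[a,b]$ of $[0,\beta]$ is at most $\ell$.
\end{lemma}
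\begin{proof}
Fix $k$. Put $d=2^{-k}\beta$ and $E_i=E(id)$. The weights at level $k$ are $w_i=d(E_i-E_{i+1})$ for $0\leq i<2^k$. Let $s_k=\sum_i\min\{1,w_i\}$. There are $2^k$ terms, and the $w_i$ telescope to at most $dE_0$, so
\[
s_k\leq\min\{2^k,2^{-k}A\}.
\]
Use the first bound when $2^k\leq\sqrt A$ and the second otherwise. Each geometric series sums to at most $2\sqrt A$, so $\sum_ks_k\leq4\sqrt A$.

For the other term in~\eqref{eq:ell}, sum by parts and use~\eqref{eq:integral}:
\[
\sum_iiw_i=d\sum_{i=1}^{2^k-1}(E_i-E_{2^k})\leq\int_0^\beta E(t)\,dt\leq F.
\]
Hence the indices $i\geq\sqrt F$ contribute at most $\sqrt F$ to $s_k$. There are at most $2\sqrt F$ other indices, so $s_k\leq3\sqrt F$. Use this for $k<\lceil\log_2A\rceil$. The remaining levels contribute at most $2$, since $s_k\leq2^{-k}A$.
\end{proof}

\section{Quantum Algorithm Details}\label{sec:alg}

Write $R_\beta=2\ket{\Pi_\beta}\bra{\Pi_\beta}-I$. By a \emph{reflection} we mean a use of $R_\beta$ or its controlled version. We cite two standard results, both of which HW also use.

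\begin{theorem}[Magniez, Nayak, Roland and Santha~\cite{mnrs} Theorem 6]\label{thm:mnrs}
For $\beta\in[0,\gamma]$ and $\zeta\in(0,1/2]$ there is a circuit $\tilde R_\beta$, using ancillas and $O(\delta^{-1/2}\log(1/\zeta))$ walk steps, such that $\|\tilde R_\beta\ket\psi\ket0-(R_\beta\ket\psi)\ket0\|\leq\zeta$ for every unit vector $\ket\psi\in\mathbb C^\Omega$.
\end{theorem}

\begin{theorem}[Brassard, H{\o}yer, Mosca and Tapp~\cite{bhmt} Theorem 12]\label{thm:bhmt}
Let $P$ be a projector. One copy of a state $\ket\psi$ and $O(1/\xi)$ controlled uses of $2\ket\psi\bra\psi-I$ and $2P-I$ suffice to estimate $\bra\psi P\ket\psi$ to additive error $\xi$ with probability at least $8/\pi^2>4/5$. The copy is consumed.
\end{theorem}

We analyze each procedure with exact reflections first. Suppose that it uses at most $T$ of them on every run. For the analysis, describe its state by a single vector, with all measurement outcomes kept in a record register. Now replace the reflections one at a time by the circuits of Theorem~\ref{thm:mnrs}, each with fresh ancillas. That theorem is an operator norm bound, so it still holds under controls and in the presence of other registers. By the triangle inequality,
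\begin{equation}\label{eq:hybrid}
\text{the final vector, and hence the probability of any event, changes by at most }T\zeta.
\end{equation}

\subsection{QSA for Bayesian Inference}

To \emph{test} $\beta$ is to perform the projective measurement $\{\ket{\Pi_\beta}\bra{\Pi_\beta},\,I-\ket{\Pi_\beta}\bra{\Pi_\beta}\}$. The test \emph{passes} on the first outcome. It costs one reflection: apply $R_\beta$ controlled on a qubit in the state $\ket+$, and measure that qubit in the basis $\ket\pm$.

\begin{algorithm}[H]
\caption{$\Anneal(a,b)$}\label{alg:anneal}
\textbf{Input:} The state $\ket{\Pi_a}$.\qquad\textbf{Output:} The state $\ket{\Pi_b}$.
\begin{algorithmic}[1]
\STATE Test $b,a,b,a,\ldots$ until some test passes.
\STATE If it was a test of $b$, return.
\STATE Otherwise \emph{split}: with $m=(a+b)/2$, run $\Anneal(a,m)$ and then $\Anneal(m,b)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:anneal}
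Let $\beta\in[0,\gamma]$. With exact reflections, $\Anneal(0,\beta)$ turns $\ket{\Pi_0}$ into $\ket{\Pi_\beta}$, up to a phase, using at most $4\ell+2$ tests in expectation.
\end{lemma}
\begin{proof}
A call returns only just after a passed test of its right endpoint, and splits only just after a passed test of its left endpoint. So every call $\Anneal(a,b)$ starts in the state $\ket{\Pi_a}$ and, if it returns, ends in $\ket{\Pi_b}$.

Consider line 1, and let $p=|\langle\Pi_a|\Pi_b\rangle|^2$. The first test passes with probability $p$, so if $p=1$ it is the only test. Otherwise the state stays in the plane spanned by $\ket{\Pi_a}$ and $\ket{\Pi_b}$. After a failed test it is orthogonal to one of these two vectors, so its squared overlap with the other is $1-p$. Every test after the first therefore passes with probability $1-p$, and the expected number of tests in line 1 is
\[
1+(1-p)\cdot\frac1{1-p}=2.
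\]

A call can split only if its first test fails. By Lemma~\ref{lem:overlap} this has probability at most $\min\{1,w(a,b)\}$. Each dyadic interval of $[0,\beta]$ is called at most once, so by Lemma~\ref{lem:sum} the expected number of splits is at most $\ell$. The expected number of calls is then at most $2\ell+1$, and the expected number of tests is at most twice that. In particular the algorithm halts with probability one.
\end{proof}

Let $\Prepare(\beta)$ be the procedure that runs $\Anneal(0,\beta)$ on a fresh copy of $\ket{\Pi_0}$ and aborts if it has not finished after $T_0=20(4\ell+2)$ tests. With exact reflections, Markov's inequality shows that it aborts with probability at most $1/20$. Otherwise it outputs $\ket{\Pi_\beta}$ exactly.

\begin{theorem}[Bayesian inference]\label{thm:bayes}
In the setting of Section~\ref{sec:setting}, let $\Pi_\beta\propto\Pi_0e^{-\beta L}$ for $\beta\in[0,1]$, and let $A\geq\max\{2,\bbE_{\Pi_0}[L]\}$. There is an algorithm that uses
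\[
O\left(\frac{\ell}{\sqrt\delta}\,\log\frac\ell\eps\,\log\frac1\eta\right)
\]
walk steps, where $\ell=O(\sqrt A)$, and reports success with probability at least $1-\eta$. Given success, its state is within norm distance $\eps$ of $\ket{\Pi_1}$ tensored with a state of the ancillas and the record.
\end{theorem}
\begin{proof}
Run $\Prepare(1)$ with $\zeta=\eps/(4T_0)$. Let $\ket{\tilde\Phi}$ be the component of the final vector on which it does not abort, and let $\ket\Phi$ be the same component with exact reflections. Then $\ket\Phi$ has the form $\ket{\Pi_1}\ket0\ket{\mathrm{record}}$, and $\|\Phi\|\geq\sqrt{19/20}>0.97$. By~\eqref{eq:hybrid}, $\|\tilde\Phi-\Phi\|\leq\eps/4\leq1/8$. So the run succeeds with probability $\|\tilde\Phi\|^2\geq1/2$, and the normalized vectors differ by at most $2\|\tilde\Phi-\Phi\|/\|\Phi\|\leq\eps$. Make up to $\lceil\log_2(1/\eta)\rceil$ independent runs and keep the first that succeeds.
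\end{proof}

One may prefer a guarantee for the pure state that remains once all measurement outcomes are fixed. For this, run the algorithm with $\eps\sqrt{\eta/2}$ in place of $\eps$. The component orthogonal to $\ket{\Pi_1}\ket0$ then has squared norm at most $\eps^2\eta/2$ on average over successful records. By Markov's inequality it exceeds $\eps^2/2$ with probability at most $\eta$. In all other cases the state is within $\eps$ of $\ket{\Pi_1}\ket0$, up to a phase.

\subsection{QSA for Counting Problems}

The counting algorithm is classical apart from two kinds of query.
\begin{itemize}
\item $\Center(\beta)$ asks for a number $h$ with $\Pi_\beta(H\leq h)\geq1/10$ and $\Pi_\beta(H\geq h)\geq1/10$.
\item $\Mean(\beta,g)$, for a function $g:\Omega\to[0,1]$, asks for a number within $\xi$ of $\bbE_{\Pi_\beta}[g]$.
\end{itemize}

\begin{lemma}\label{lem:query}
For $\beta\in[0,\gamma]$, either query can be answered correctly with probability at least $1-\kappa$ using $O((\ell+1/\xi)\,\delta^{-1/2}\log(\ell/\xi)\log(1/\kappa))$ walk steps.
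\end{lemma}
\begin{proof}
With exact reflections, one copy of $\ket{\Pi_\beta}$ gives a correct answer with probability at least $4/5$. For $\Center$, measure $x$ and answer $H(x)$. Each of the two conditions fails with probability at most $1/10$. For $\Mean$, apply Theorem~\ref{thm:bhmt} to
\[
\ket\psi=\ket{\Pi_\beta}\ket0,\qquad P=\sum_x\ket x\bra x\otimes\ket{g_x}\bra{g_x},\qquad\ket{g_x}=\sqrt{g(x)}\ket0+\sqrt{1-g(x)}\ket1.
\]
Here $\bra\psi P\ket\psi=\bbE_{\Pi_\beta}[g]$, and reflecting about $\ket\psi$ takes one controlled $R_\beta$.

Obtain the copy from $\Prepare(\beta)$, answering $0$ if it aborts. The whole run uses at most $T=O(\ell+1/\xi)$ reflections, which we implement with $\zeta=1/(20T)$. By~\eqref{eq:hybrid} the answer is correct with probability at least $4/5-1/20-1/20=7/10$. For both queries the correct answers form an interval. So by Hoeffding's inequality, the median of $O(\log(1/\kappa))$ independent runs is correct with probability at least $1-\kappa$.
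\end{proof}

To turn these queries into ratios of partition functions, fix $a<b$ and any real $h$, and define
\begin{equation}\label{eq:g}
g_\pm(x)=\min\bigl\{1,e^{\pm(b-a)(H(x)-h)}\bigr\},\qquad u=\bbE_{\Pi_a}[g_-],\qquad v=\bbE_{\Pi_b}[g_+].
\end{equation}
Both $e^{ah}Z(a)u$ and $e^{bh}Z(b)v$ equal $\sum_x\mu(x)\min\{e^{-a(H(x)-h)},e^{-b(H(x)-h)}\}$. This proves Bennett's identity
\begin{equation}\label{eq:bennett}
\frac{Z(b)}{Z(a)}=e^{-(b-a)h}\,\frac uv.
\end{equation}
Additive estimates of $u$ and $v$ give a relative estimate of this ratio unless $u$ or $v$ is small. The estimates themselves reveal when that happens, and then we split.

\begin{algorithm}[H]
\caption{$\Ratio(a,b)$}\label{alg:ratio}
\textbf{Input:} Inverse temperatures $a<b$.\qquad\textbf{Output:} An estimate of $Z(b)/Z(a)$.
\begin{algorithmic}[1]
\STATE Let $h=\Center(a)$, and define $g_\pm$ by~\eqref{eq:g}.
\STATE Let $\tilde u=\Mean(a,g_-)$ and $\tilde v=\Mean(b,g_+)$.
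\STATE If $\tilde u\geq1/30$ and $\tilde v\geq1/30$, return $e^{-(b-a)h}\,\tilde u/\tilde v$.
\STATE Otherwise \emph{split}: with $m=(a+b)/2$, return $\Ratio(a,m)\cdot\Ratio(m,b)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Estimating partition functions]\label{thm:count}
In the setting of Section~\ref{sec:setting}, let $\mu=1$ and suppose that $Z(\gamma)\leq eZ(\infty)$. There is an algorithm that uses
\[
O\left(\frac{\ell^2}{\eps\sqrt\delta}\,\log\frac\ell\eps\,\log\frac\ell\eta\right)
\]
walk steps and outputs $\tilde Z$ such that $|\tilde Z-Z(\infty)|\leq\eps Z(\infty)$ with probability at least $1-\eta$. If $H$ takes values in $\{0,\ldots,n\}$ and $Z(\infty)\geq1$, then $\gamma=\log|\Omega|$ satisfies the hypothesis, and so does the endpoint of HW, defined by $Z(\gamma)=e$. For either endpoint one may take
\[
\ell^2=O\bigl(\log|\Omega|\cdot\log^2(n\log|\Omega|)\bigr).
\]
\end{theorem}
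\begin{proof}
Set $N=800\ell+1$, $\xi=\eps/(400N)$ and $\kappa=\eta/(3N+1)$. Note that $\xi\leq1/60$. Output
\[
\tilde Z=|\Omega|\cdot\Ratio(0,\gamma)\cdot\Mean(\gamma,\mathbf 1_{H=0}),
\]
giving up if more than $N$ calls to $\Ratio$ would be needed. There are at most $3N+1$ queries, so Lemma~\ref{lem:query} gives the stated cost. It also shows that all answers are correct with probability at least $1-\eta$. Assume from now on that they are.

\emph{The algorithm does not give up.} Consider a call with $w(a,b)\leq1/400$. By Lemma~\ref{lem:overlap}, the trace distance $\sqrt{1-|\langle\Pi_a|\Pi_b\rangle|^2}$ is at most $1/20$. So the probabilities of any event under $\Pi_a$ and $\Pi_b$ differ by at most $1/20$. Since $g_-=1$ where $H\leq h$, and $g_+=1$ where $H\geq h$,
\[
u\geq\Pi_a(H\leq h)\geq\frac1{10},\qquad v\geq\Pi_b(H\geq h)\geq\Pi_a(H\geq h)-\frac1{20}\geq\frac1{20}.
\]
Both estimates are then at least $1/20-1/60=1/30$, and the call does not split. Every interval that splits therefore contributes more than $1/400$ to the sum in Lemma~\ref{lem:sum}. So there are at most $400\ell$ splits and at most $N$ calls.

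\emph{The output is accurate.} The intervals that return in line 3 tile $[0,\gamma]$. Also $\Pi_\gamma(H=0)=Z(\infty)/Z(\gamma)\geq1/e$. By~\eqref{eq:bennett}, replacing each estimate appearing in $\tilde Z$ by its true value would give exactly $Z(\infty)$. There are at most $2N+1$ such estimates. Each is at least $1/30$, so its true value is at least $1/60$, and the two logarithms differ by at most $60\xi$. Hence
\[
\bigl|\log\tilde Z-\log Z(\infty)\bigr|\leq60\xi(2N+1)\leq\eps/2,
\]
which gives relative error at most $\eps$.

\emph{Integer energies.} If $H$ takes values in $\{0,\ldots,n\}$ and $Z(\infty)\geq1$, then $Z(\log|\Omega|)\leq Z(\infty)+1\leq2Z(\infty)$. So $\gamma=\log|\Omega|$ satisfies the hypothesis, and clearly so does a $\gamma$ with $Z(\gamma)=e$. We may always lower $\gamma$ to $\min\{\gamma,\log|\Omega|\}$. Then $\gamma E(0)\leq n\log|\Omega|$ and $\log(Z(0)/Z(\gamma))\leq\log|\Omega|$, and the second term of~\eqref{eq:ell} gives the bound on $\ell$.
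\end{proof}

Theorems~\ref{thm:bayes} and~\ref{thm:count} together prove Theorem~\ref{thm:main}. As in~\cite{hw}, the notation $\tilde O$ there also hides logarithms of $n$, $1/\eps$ and $1/\eta$.

\section{Discussion}\label{sec:discuss}

\subsection{Comparison of the Explicit Bounds}

For Bayesian inference, the proof of~\cite[Theorem 10]{hw} gives the cost
\[
O\bigl(\ell_0\,\delta^{-1/2}\log(L_{\max})\log^2(\ell_0/\eps)\log(\ell_0L_{\max}/\eta)\bigr),\qquad\ell_0=\sqrt{A\log A},
\]
where $A=\bbE_{\Pi_0}[L]$ and $L_{\max}=\max L$. The bound in Theorem~\ref{thm:bayes} is smaller and does not involve $L_{\max}$. Through the second term of~\eqref{eq:ell}, it also covers the form $\tilde O(\sqrt{F/\delta})$ with $F=\log(1/Z(1))$ that HW state in their introduction.

For counting, the bound in~\cite[Theorem 14]{hw} contains the term
\[
\ell_0^2\,\eps^{-1}\delta^{-1/2}\log n\,\log^2(\ell_0/\eps)\log(n\ell_0/\eta),\qquad\ell_0=\log\log|\Omega|\,\sqrt{\log|\Omega|\log n}.
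\]
Since $\ell^2=O(\ell_0^2\log n)$ and $\log\ell=O(\log\ell_0)$, this term alone dominates the bound in Theorem~\ref{thm:count}.

\subsection{Why Nondestructive Estimation Can Be Avoided}

HW make amplitude estimation nondestructive so that one qsample survives the search for the next temperature. In Algorithm~\ref{alg:anneal} the attempt to move also serves as the test of whether the step is too long. It does no harm to cross a heavy interval by luck. It does little harm to split a light one, since Lemma~\ref{lem:sum} charges each interval its probability of splitting. So the test need not be reliable.

For counting, we can afford to rebuild the state for every run of amplitude estimation. Such a run already makes about $\ell/\eps$ reflections and uses a single qsample, while a new qsample costs only $O(\ell)$ reflections.

\subsection{Conclusion}

Both parts of the theorem of Harrow and Wei follow from halving intervals on failure, with the number of halvings controlled by the monotonicity of the mean energy. Their nondestructive amplitude estimation remains useful elsewhere, and we neither use nor reprove it. It would be interesting to know whether the sublinear bound of~\cite{ch} has a comparably short proof. The present method does not give one, because rebuilding the state for each of $\ell$ intervals already costs order $\ell^2$.

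\begin{thebibliography}{99}

\bibitem{ahntw}
S.~Arunachalam, V.~Havlicek, G.~Nannicini, K.~Temme, and P.~Wocjan.
Simpler (classical) and faster (quantum) algorithms for Gibbs partition functions.
\emph{Quantum}, 6:789, 2022. arXiv:2009.11270.

\bibitem{bennett}
C.~H. Bennett.
Efficient estimation of free energy differences from Monte Carlo data.
\emph{Journal of Computational Physics}, 22:245--268, 1976.

\bibitem{bks}
S.~Boixo, E.~Knill, and R.~D. Somma.
Fast quantum algorithms for traversing paths of eigenstates, 2010. arXiv:1005.3034.

\bibitem{bhmt}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
\emph{Contemporary Mathematics}, 305:53--74, 2002. arXiv:quant-ph/0005055.

\bibitem{ch}
A.~Cornelissen and Y.~Hamoudi.
A sublinear-time quantum algorithm for approximating partition functions.
In \emph{Proceedings of SODA}, 2023. arXiv:2207.08643.

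\bibitem{glyyz}
H.~Guo, H.~Liu, X.~Yang, Y.~Yin, and Y.~Zhang.
Optimal simulated annealing for partition function estimation, 2026. arXiv:2609.20337.

\bibitem{hw}
A.~W. Harrow and A.~Y. Wei.
Adaptive quantum simulated annealing for Bayesian inference and estimating partition functions.
In \emph{Proceedings of SODA}, 2020. arXiv:1907.09965.

\bibitem{huber}
M.~Huber.
Approximation algorithms for the normalizing constant of Gibbs distributions.
\emph{Annals of Applied Probability}, 25(2):974--985, 2015. arXiv:1206.2689.

\bibitem{lhpst}
J.~Lemieux, B.~Heim, D.~Poulin, K.~Svore, and M.~Troyer.
Efficient quantum walk circuits for Metropolis-Hastings algorithm.
\emph{Quantum}, 4:287, 2020.

\bibitem{mnrs}
F.~Magniez, A.~Nayak, J.~Roland, and M.~Santha.
Search via quantum walk.
\emph{SIAM Journal on Computing}, 40(1):142--164, 2011. arXiv:quant-ph/0608026.

\bibitem{mw}
C.~Marriott and J.~Watrous.
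Quantum Arthur--Merlin games.
\emph{Computational Complexity}, 14(2):122--152, 2005. arXiv:cs/0506068.

\bibitem{montanaro}
A.~Montanaro.
Quantum speedup of Monte Carlo methods.
\emph{Proceedings of the Royal Society A}, 471(2181), 2015. arXiv:1504.06987.

\bibitem{sbbk}
R.~D. Somma, S.~Boixo, H.~Barnum, and E.~Knill.
Quantum simulations of classical annealing processes.
\emph{Physical Review Letters}, 101:130504, 2008. arXiv:0804.1571.

\bibitem{svv}
D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda.
Adaptive simulated annealing: A near-optimal connection between sampling and counting.
\emph{Journal of the ACM}, 56(3):18, 2009. arXiv:cs/0612058.

\bibitem{szegedy}
M.~Szegedy.
Quantum speed-up of Markov chain based algorithms.
In \emph{Proceedings of FOCS}, pages 32--41, 2004.

\bibitem{wfs}
Y.~Wang, D.~Stilck Fran\c{c}a, and S.~Slezak.
Improved adaptive estimation of quantum partition functions with Heisenberg scaling, 2026. arXiv:2610.06197.

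\bibitem{wa}
P.~Wocjan and A.~Abeyesinghe.
Speedup via quantum sampling.
\emph{Physical Review A}, 78:042336, 2008. arXiv:0804.4259.

\end{thebibliography}

\end{document}
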